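\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}

\title{Subtract and Average:\\[2mm]
A Short Proof of the Branch-Cut Formula for Tail Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main formula of Halperin (2017), which expresses a tail probability through the jump of the moment generating function across the negative axis. That function is assumed to continue analytically to the cut plane, to have limits on the cut and at the origin, and to obey a growth condition. The proof subtracts an entire function and averages over semicircles. It uses no Fourier or Laplace inversion. For compound Poisson sums of losses with a bounded body and a power-law or lognormal tail, we deduce a real integral over a finite interval with an explicit, exponentially small error. The integral can be extended to the half-line whenever it converges there, which is not always the case. For unspliced lognormal losses the extended integral is exact.
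\end{abstract}

\section{Introduction}

The capital that a bank holds against operational losses is set by an extreme quantile of a random sum. The moment generating function (MGF) $M(z)=\E e^{-zX}$ of such a sum is easy to write down, but recovering a small tail probability from it usually means evaluating an oscillatory integral. Halperin \cite{H} proposed to use instead the real integral
\begin{equation}\label{intro}
P(X>s)=-\frac1{2\pi}\int_0^\infty e^{-sx}\,\Delta\Im M(x)\,\frac{dx}{x},
\end{equation}
where $\Delta\Im M(x)=\Im M(-x+i0)-\Im M(-x-i0)$. Here $M$ is analytic off the negative axis, with boundary values there, and $e^{sz}M(z)$ vanishes at infinity in the left half-plane. This is the first main result of Ref.~\cite{H} (its Eq.~(22)). The other two apply it to compound Poisson sums with power-law and lognormal tails.

Formulae of this kind are classical in the theory of the Laplace transform, see e.g.\ Ref.~\cite{BC}. They have been obtained for Pareto sums by Ramsay \cite{R08,R09} and by Albrecher and Kortschak \cite{AK}, and for lognormal sums by Miles \cite{M}.\footnote{Ercolani, Jansen and Ueltschi \cite{EJU} use a similar analysis along a cut for integer-valued variables.} The general derivations known to us start from an inversion formula on a vertical line and then bend the line around the cut. The inversion formula needs its own proof. Even an economical one, such as Talvila's \cite{T}, evaluates a conditionally convergent integral for the step function and then justifies an exchange of limits.

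We show that the inversion step can be dropped. Consider the MGF of the excess over $s$,
\[
Q(z)=\E\big[e^{-z(X-s)};\,X>s\big].
\]
It equals $P(X>s)$ at the origin, vanishes at infinity, and has the same jump as $e^{sz}M(z)$. Eq.~\eqref{intro} is the fundamental theorem of calculus for the mean of $Q$ over a semicircle of growing radius. The complete proof, in Sect.~\ref{s:main}, uses one Cauchy--Riemann equation and bounded convergence. The idea of removing a truncated transform, and estimating differently in the two half-planes, comes from Newman's proof of the prime number theorem \cite{N,Z}. Differentiating a circular mean is the textbook proof of the mean value property. Our contribution is to combine the two so as to obtain \eqref{intro} directly.

For compound sums, one termwise inequality then replaces the two contours and the formal large deviation estimate of Ref.~\cite{H}. It covers both types of tail at once. The two compound formulae of that paper need qualifications: the power-law integral can diverge, and the lognormal identity need not be exact for a spliced loss (Appendix A). We prove both up to an exponentially small error whenever their integrals converge, and prove a truncated version that always holds. The lognormal identity is proved exactly when there is no splicing.

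\section{A spliced heavy-tailed distribution}

For the compound results we use the loss model of Ref.~\cite{H}. A single loss has density
\begin{equation}\label{spliced}
f=(1-\omega)f_1+\omega f_2,\qquad 0<\omega\le1,
\end{equation}
where the body $f_1$ is any probability density on $[0,x_0]$ and the tail $f_2$ is a probability density on $[x_0,\infty)$. We allow $x_0=0$ with $\omega=1$. The only property of the tail that we need is the following.
\begin{itemize}
\item[(A)] $f_2$ extends to a function that is continuous for $\Re t\ge x_0$ and analytic for $\Re t>x_0$, with $|f_2(t)|\le C(1+|t|)^{-1-\delta}$ for some $C,\delta>0$.
\end{itemize}
This clearly holds for the power law
\begin{equation}\label{power}
f_2(t)=\beta x_0^{\beta}\,t^{-\beta-1},\qquad \beta>0,\ x_0>0,
\end{equation}
whose exponent in Ref.~\cite{H} is $\alpha=\beta+1$. It also holds for the lognormal tail
\begin{equation}\label{logn}
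f_2(t)=\nu p(t),\qquad p(t)=\frac{1}{\sqrt{2\pi}\,\sigma t}\,e^{-(\log t-\mu)^2/2\sigma^2},
\end{equation}
where $\nu$ is a normalizing constant, because $|p(t)|\le e^{\pi^2/8\sigma^2}p(|t|)$ for $\Re t\ge0$.

Let $S_n$ be the sum of $n$ independent losses, and let $N$ be an independent Poisson variable with mean $\Lambda>0$ (written $\lambda T$ in Ref.~\cite{H}). The compound tail is $\bar F_\Lambda(s)=P(S_N>s)$. If $M$ is the MGF of one loss, then $S_n$ and $S_N$ have MGFs $M^n$ and $e^{\Lambda(M-1)}$.

\section{Tail probabilities by averaging over semicircles}

Since $M(\bar z)=\overline{M(z)}$, we work in the upper half-plane only. For $x>0$, the symbol $M(-x)$ always means the boundary value from above, so that $\Delta\Im M(x)=2\Im M(-x)$.

\subsection{Moment generating functions}\label{s:mgf}

This subsection concerns the model \eqref{spliced} and is not needed for the proof of \eqref{intro}. Let $M_1$ and $M_2$ be the MGFs of $f_1$ and $f_2$. For $z$ in the closed first quadrant,
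\begin{equation}\label{rot}
e^{x_0z}M_2(z)=\int_0^\infty e^{-zw}f_2(x_0+w)\,dw=-i\int_0^\infty e^{izu}f_2(x_0-iu)\,du .
\end{equation}
This is the usual rotation of a ray by Cauchy's theorem. Indeed, $|e^{-zw}|\le1$ for $w$ in the fourth quadrant, so by (A) the arc $|w|=r$ contributes $O(r^{-\delta})$.

The last integral in \eqref{rot} is bounded and continuous for $\Im z\ge0$, and analytic for $\Im z>0$. The function $e^{x_0z}M_1(z)$ is entire, real on the real axis, and bounded by $1$ for $\Re z\le0$. Hence $M$ continues analytically to the upper half-plane, is continuous on its closure, and satisfies
\begin{equation}\label{K}
|e^{x_0z}M(z)|\le K:=1-\omega+\omega\int_0^\infty|f_2(x_0-iu)|\,du
\qquad(\Re z\le0\le\Im z).
\end{equation}
Taking $z=0$ shows that $K\ge1$. Put $m(x)=e^{-x_0x}M(-x)$ and fix $0<\gamma<\min(1,\delta)$. The inequality $|e^{-ixu}-1|\le2(xu)^\gamma$, used in \eqref{rot}, gives $m(x)=1+O(x^\gamma)$ as $x\to0$. Therefore
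\begin{equation}\label{J}
J_a:=\frac1\pi\int_0^a|\Im m(x)|\,\frac{dx}{x}<\infty\qquad(0<a<\infty).
\end{equation}

\subsection{Tail probability as an integral along the cut}\label{s:main}

Now let $X\ge0$ be any random variable, with MGF $M$, and let $s>0$ be such that $P(X=s)=0$. We assume:
\begin{itemize}
\item[(H1)] $M$ continues analytically from the first quadrant to the upper half-plane, and $M(z)\to1$ as $z\to0$ there.
\item[(H2)] As $\phi\uparrow\pi$, the functions $x\mapsto M(xe^{i\phi})$ have a limit $M(-x)$ in $L^1_{\rm loc}(0,\infty)$.
\item[(H3)] With $z=re^{i\theta}$, we have $\int_{\pi/2}^{\pi}|e^{sz}M(z)|\,d\theta\to0$ as $r\to\infty$.
\end{itemize}
The limits in (H1) and (H2) are automatic when the continuation is continuous up to the real axis. They make explicit the boundary behavior that Ref.~\cite{H} uses when it collapses its contour onto the cut. Condition (H3) is an averaged, and therefore weaker, form of the assumption $e^{sz}M(z)\to0$ made there.

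\medskip\noindent\emph{Subtract.} Define
\[
B(z)=\E\big[e^{z(s-X)};\,X<s\big],\qquad Q(z)=e^{sz}M(z)-B(z).
\]
The function $B$ is entire, because $0<s-X\le s$ on the event $X<s$, and it is real on the real axis. Thus, for $x>0$,
\begin{equation}\label{bdry}
\Im Q(x)=0,\qquad \Im Q(-x)=e^{-sx}\Im M(-x).
\end{equation}
For $\Re z\ge0$ we have $Q(z)=\E[e^{-z(X-s)};X>s]$.

\medskip\noindent\emph{Average.} For small and for large $r$, let
\[
G(r)=\frac1\pi\int_0^\pi\Re Q(re^{i\theta})\,d\theta .
\]
By (H1), $G(0+)=1-B(0)=P(X>s)$. By bounded convergence, $Q$ tends to $0$ along each ray with $\theta<\pi/2$, and $B$ tends to $0$ along each ray with $\theta>\pi/2$. Each is bounded by $1$ on those rays. Bounded convergence in $\theta$, together with (H3), therefore gives $G(\infty)=0$.

Integrate the Cauchy--Riemann equation $\partial_x\Re Q(xe^{i\theta})=x^{-1}\partial_\theta\Im Q(xe^{i\theta})$ over $\rho\le x\le r$, $0\le\theta\le\phi$, and let $\phi\uparrow\pi$. By (H2) and \eqref{bdry},
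\[
G(r)-G(\rho)=\frac1\pi\int_\rho^r e^{-sx}\Im M(-x)\,\frac{dx}{x}.
\]
Letting $\rho\to0$ and $r\to\infty$ completes the proof of the following statement, which is Eq.~\eqref{intro}.

\begin{theorem}\label{t1}
Let $X\ge0$, $s>0$ and $P(X=s)=0$. Under {\rm(H1)--(H3)},
\begin{equation}\label{main}
P(X>s)=-\frac1\pi\int_0^\infty e^{-sx}\Im M(-x)\,\frac{dx}{x},
\end{equation}
where the right side converges as an improper integral at both ends.
\end{theorem}

\subsection{Tail probability of a compound distribution}\label{s:comp}

We return to the model \eqref{spliced}, under (A). For $0<a\le\infty$ set
\begin{align}
I_a(s)&=-\frac1\pi\int_0^a e^{-sx}\Im e^{\Lambda(M(-x)-1)}\,\frac{dx}{x}\nonumber\\
&=-\frac1\pi\int_0^a e^{-sx+\Lambda\Psi(x)}\sin\big[\Lambda\Im M(-x)\big]\,\frac{dx}{x},
\qquad \Psi(x)=\Re M(-x)-1. \label{I}
\end{align}
If $x_0=0$, then $e^{\Lambda(M-1)}$ is bounded in the second quadrant by \eqref{K}. So (H3) holds for $S_N$ by bounded convergence, and Theorem~\ref{t1} gives $\bar F_\Lambda(s)=I_\infty(s)$ for every $s>0$.

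In general we work term by term. Fix $s>0$ and $n\ge0$, and put $t=s-nx_0$. In the second quadrant $|e^{sz}M(z)^n|\le K^ne^{t\Re z}$. Hence Theorem~\ref{t1} applies to $S_n$ when $t>0$, and gives
\begin{equation}\label{Sn}
P(S_n>s)=-\frac1\pi\int_0^\infty e^{-tx}\Im\big[m(x)^n\big]\frac{dx}{x}\qquad(t>0).
\end{equation}
Fix $0<a<\infty$. We claim that, whatever the sign of $t$,
\begin{equation}\label{Dn}
\Big|P(S_n>s)+\frac1\pi\int_0^a e^{-tx}\Im\big[m(x)^n\big]\frac{dx}{x}\Big|\le(1+nJ_a)K^ne^{1-at}.
\end{equation}
If $at\ge1$, then by \eqref{Sn} the left side is at most $K^n\int_a^\infty e^{-tx}\,dx/x\le K^ne^{-at}$. If $at<1$, then $e^{-tx}\le e^{1-at}$ on $[0,a]$, and also $P(S_n>s)\le1\le e^{1-at}$. The claim then follows from $|\Im(m^n)|\le nK^{n-1}|\Im m|$.

Write $q=Ke^{ax_0}$, so that $K^ne^{-at}=q^ne^{-as}$, and sum \eqref{Dn} with the weights $P(N=n)$. The bound on $\Im(m^n)$ just used, with \eqref{J}, permits summation under the integral sign. We obtain
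\[
|\bar F_\Lambda(s)-I_a(s)|\le e^{1-as}\,\E\big[(1+NJ_a)q^N\big]=(1+\Lambda qJ_a)\,e^{1+\Lambda(q-1)-as}.
\]
Finally, suppose that $I_\infty(s_0)$ converges for some real $s_0$. Then $V(x)=I_x(s_0)-I_a(s_0)$ is bounded for $x\ge a$. For $s>s_0$, integration by parts gives
\[
|I_\infty(s)-I_a(s)|=(s-s_0)\Big|\int_a^\infty e^{-(s-s_0)x}V(x)\,dx\Big|\le e^{-a(s-s_0)}\sup|V| .
\]
We have proved the following.

\begin{theorem}\label{t2}
Let the loss density \eqref{spliced} satisfy {\rm(A)}.
\begin{itemize}
\item[\rm(a)] For all finite $a,s>0$, with $q=Ke^{ax_0}$,
\begin{equation}\label{bound}
|\bar F_\Lambda(s)-I_a(s)|\le(1+\Lambda qJ_a)\,e^{1+\Lambda(q-1)-as}.
\end{equation}
\item[\rm(b)] If $I_\infty(s)$ converges for one value of $s$, then it converges for all larger values, and $\bar F_\Lambda(s)=I_\infty(s)+O(e^{-as})$ as $s\to\infty$, for every $a>0$.
\item[\rm(c)] If $x_0=0$, then $\bar F_\Lambda(s)=I_\infty(s)$ for every $s>0$.
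\end{itemize}
\end{theorem}

\subsection{Tail probability of a compound power-law distribution}

It remains to write out the integrand. For the tail \eqref{power}, $M_2(z)=\beta(x_0z)^\beta\Gamma(-\beta,x_0z)$. When $\beta$ is not an integer, the incomplete gamma function has the series \cite[Eq.~8.7.3]{DLMF}
\[
\Gamma(-\beta,w)=\Gamma(-\beta)-\sum_{k\ge0}\frac{(-1)^kw^{k-\beta}}{k!\,(k-\beta)} .
\]
With $y=x_0x$ this gives
\begin{equation}\label{Mpower}
M(-x)=R(y)-\omega\Gamma(1-\beta)e^{i\pi\beta}y^\beta,\qquad
R(y)=(1-\omega)M_1(-y/x_0)+\omega\sum_{k\ge0}\frac{\beta}{\beta-k}\frac{y^k}{k!},
\end{equation}
where $R$ is entire and real on the real axis. By the reflection formula,
\begin{equation}\label{Impower}
\Im M(-x)=-\pi\omega\,y^\beta/\Gamma(\beta).
\end{equation}
This remains true for integer $\beta$, since the last integral in \eqref{rot} is continuous in $\beta$. With $\hat s=s/x_0$, Theorem~\ref{t2} now reads
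\begin{equation}\label{main2}
\bar F_\Lambda(s)=\frac1\pi\int_0^{b}e^{-\hat sy+\Lambda\Psi(y/x_0)}
\sin\Big[\frac{\pi\omega\Lambda}{\Gamma(\beta)}\,y^\beta\Big]\frac{dy}{y}+O(e^{-b\hat s})
\end{equation}
for every fixed $b>0$. The upper limit may be replaced by $\infty$ whenever the resulting integral converges. This is the second main result of Ref.~\cite{H} (its Eq.~(36)), with the omitted terms now bounded.

\subsection{Asymptotic expansion of the tail probability}

Let $\beta$ be a non-integer. Put $c=\omega\Lambda\Gamma(1-\beta)$ and $e^{\Lambda(R(y)-1)}=\sum_{j\ge0}d_jy^j$. By \eqref{Mpower},
\[
-\frac1\pi\Im e^{\Lambda(M(-x)-1)}=\sum_{k\ge1,\ j\ge0}A_{kj}\,y^{k\beta+j},\qquad
A_{kj}=\frac{(-1)^{k+1}c^k\sin(\pi k\beta)}{\pi\,k!}\,d_j .
\]
The series converges absolutely, so for any $\ell>0$ its terms with exponent at least $\ell$ add up to $O(y^\ell)$ on $[0,1]$. Integrating the finitely many other terms in \eqref{main2}, with $b=1$, yields
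\[
\bar F_\Lambda(s)=\sum_{k\beta+j<\ell}A_{kj}\,\Gamma(k\beta+j)\,\hat s^{-k\beta-j}+O(\hat s^{-\ell}).
\]
The leading term $\omega\Lambda\hat s^{-\beta}$ is the single-loss approximation \cite{BK}.\footnote{The coefficient $a_3$ of Ref.~\cite{H}, which corresponds to $k=3$ and $j=0$, keeps only the cubic term of the sine. It therefore has $-\sin^3(\pi\beta)$ in place of $\sin(3\pi\beta)$.}

\section{Tail probability of a random lognormal sum}

The tail \eqref{logn} satisfies (A), so Theorem~\ref{t2} applies without further work. The integral $I_\infty(s)$ in \eqref{I} is the one in the third main result of Ref.~\cite{H} (its Sect.~4.4). It equals $\bar F_\Lambda(s)$ for unspliced lognormal losses by part (c). Parts (a) and (b) cover spliced losses.

The integrand can be made explicit as in Refs.~\cite{H,M}. For $z>0$, the MGF of $p$ is
\[
L(z)=\frac1{\sqrt{2\pi}\,\sigma}\int_{-\infty}^\infty\exp\Big(-e^{\mu+v}-\frac{(v-\log z)^2}{2\sigma^2}\Big)dv .
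\]
This is an entire function of $\log z$, so $L(-x)$ is obtained by setting $\log z=\log x+i\pi$. Since $f-\omega\nu p$ vanishes beyond $x_0$,
\[
M(-x)=\omega\nu L(-x)+\int_0^{x_0}e^{xt}\big[f(t)-\omega\nu p(t)\big]dt .
\]
In particular, $\Im M(-x)=\omega\nu\Im L(-x)$. These expressions are exact. Ref.~\cite{H} goes on to approximate them by saddle points. We neither use nor prove those approximations.

\section{Sums of independent compound distributions}

Take finitely many independent compound Poisson sums, with mean counts $\Lambda_i$ and with losses of the form \eqref{spliced} satisfying (A). Their total is a compound Poisson sum with mean count $\Lambda=\sum_i\Lambda_i$, and its loss density is the mixture with weights $\Lambda_i/\Lambda$. Sect.~\ref{s:comp} used only the existence of a density and the properties of $M$ found in Sect.~\ref{s:mgf}. The mixture inherits these if $x_0$ is the largest threshold and $K$ is the largest of the constants in \eqref{K}. The conclusions of Theorem~\ref{t2} therefore hold for the total as well.

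\section{Application to operational risk}

The example in Ref.~\cite{H} has a power-law tail with $\beta=1.2$, $\omega=0.35$ and $\Lambda=20$. For any body $f_1$, Eqs.~\eqref{K}, \eqref{J} and \eqref{Impower} give
\[
K=0.65+0.35\sqrt\pi\,\frac{\Gamma(1.6)}{\Gamma(1.1)}<1.24,\qquad J_a\le\omega .
\]
Choose $b=ax_0=0.05$, so that $q<1.31$. By \eqref{bound}, the error in \eqref{main2} is at most $1.4\cdot10^4\,e^{-0.05\hat s}$, which is below $10^{-17}$ for $\hat s\ge1000$. This range contains the $99.9\%$ quantile, because the probability that some single loss exceeds $1000x_0$ is already $1-\exp(-7\cdot1000^{-1.2})>10^{-3}$.

\section{Summary}

Under (H1)--(H3), the branch-cut formula compares the semicircular means of the excess MGF at radius zero and at infinite radius. No inversion theorem is needed to prove it. Applied to each term of a compound Poisson sum whose losses satisfy (A), it gives a real integral over a finite interval with the explicit error \eqref{bound}.

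\section*{Appendix A: Why the compound formulae need qualifications}

Nothing here is used in the proofs above. Let $x_0>0$, let $f_2$ be \eqref{power} or \eqref{logn}, and suppose that $f$ has a finite left limit at $x_0$. As $x\to\infty$,
\[
x\int_0^{x_0}e^{-x(x_0-t)}f(t)\,dt\to f(x_0-),\qquad
-ix\int_0^\infty e^{-ixu}f_2(x_0-iu)\,du\to-f_2(x_0).
\]
The second limit follows from integration by parts and the Riemann--Lebesgue lemma. By \eqref{rot},
\[
\Psi(x)=\big(d+o(1)\big)\frac{e^{x_0x}}{x},\qquad d=f(x_0-)-f(x_0+).
\]
If $d<0$, and in particular if $\omega=1$, then $I_\infty(s)$ converges absolutely for all $s$ and is an entire function of $s$. Theorem~\ref{t2}(b) then applies.

\medskip\noindent\emph{The integral can diverge.} Take a power-law tail with $d>0$, for instance with a uniform body and $\omega(\beta+1)<1$. There are intervals arbitrarily far out on which the sine in \eqref{main2} exceeds $1/2$. Near $y$ they have length of order $y^{1-\beta}$, while $e^{\Lambda\Psi(y/x_0)}$ grows doubly exponentially. The integrals over these intervals tend to infinity, so $I_\infty(s)$ diverges for every $s$. The hypothesis in Theorem~\ref{t2}(b) therefore cannot be removed.

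\medskip\noindent\emph{A convergent integral need not be exact.} Take $\omega=1$ and $x_0>0$, with either tail. If $\bar F_\Lambda=I_\infty$ on some half-line, then $\bar F_\Lambda$ is real-analytic near $nx_0$ for large $n$. Near that point, $P(S_k>s)$ is real-analytic for $k<n$ by \eqref{Sn}, and equals $1$ for all $k>n$. So $P(S_n>s)$ would be real-analytic there too. But it equals $1$ to the left of $nx_0$ and is less than $1$ to the right. The hypothesis $x_0=0$ in Theorem~\ref{t2}(c) therefore cannot be removed.

\end{document}
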